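# Robust Empty Repositioning with Feasibility Conditions Single-Exponential in the Number of Depots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-stage robust empty repositioning problems of Erera, Morales and Savelsbergh, in which depots pool inventory over an uncapacitated time-space network and forecast errors are limited by a budget $k$. For $n$ depots and a horizon of $\rho$ periods, their characterization of robust plans uses up to $(\rho+1)^n$ cut inequalities. We show that, for every schedule of reactive moves, these can be replaced by an equivalent system of $2^{O(n)}(k+1)^2\rho\log\rho$ linear inequalities with auxiliary continuous variables. The system can be constructed, and a given plan tested, in time $2^{O(n)}$ times a polynomial. The proof rests on a representation theorem for sublattices of a product of chains. Two lower bounds complement the result. Without auxiliary variables, $(\rho-1)^{n-2}$ inequalities can be necessary. With them, exact linear descriptions of the cut polyhedron cannot in general be subexponential in $n$ and polynomial in $\rho$ and $k$.

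## 1 Introduction

A carrier that manages a fleet of containers must decide where to hold empty units before it knows where they will be needed. If nearby depots can help one another after a forecast error, they need less safety stock. Deciding how much is enough then becomes difficult, because a container held at one depot protects several others, at times that depend on the sailing schedule.

Erera et al. (2009) answer this question for a time-space network with budgeted uncertainty. Their central result (Theorem 2 of that paper, specialized to restricted pooling in Theorem 3) is that a plan is robust exactly when every node set that cannot receive outside help holds enough inventory for its own worst case. Such a set is specified by one cutoff period for each depot. With $n$ depots and horizon $\rho$, there can be up to $(\rho+1)^n$ conditions.

The horizon thus appears in the base of an exponential. Planning by days instead of weeks may multiply the number of conditions by about $7^n$. Enumerating extreme scenarios instead puts the budget $k$ in the exponent. This paper shows that neither effect is inherent. We make no assumption about which depots are connected, how long trips take, or how regular the schedule is.

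Our contributions are the following.

- We replace the cut conditions by an equivalent linear system of size $2^{O(n)}(k+1)^2\rho\log\rho$, using auxiliary continuous variables (Theorem 2). As a consequence, robustness of a given plan can be decided in time $2^{O(n)}$ times a polynomial.

- We prove that every sublattice of $\{0,\dots,\rho\}^n$ can be built with $2^{O(n)}\rho\log\rho$ unions and Cartesian products (Theorem 1). This is the main technical step.

- We show that auxiliary variables are necessary (Proposition 6). We also show that the factor $2^{O(n)}$ cannot be lowered to $2^{o(n)}$ while the remaining dependence stays polynomial (Theorem 3). For exact linear descriptions this needs no complexity assumption, but uses a recent bound of Pelleriti and Pokutta (2026). For algorithms it assumes the Exponential Time Hypothesis.

These results concern describing and testing robustness. The planned flows remain integer variables, and we do not bound the time needed to solve the resulting integer program.

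Section 2 reviews earlier work. Section 3 develops the representation of lattices. Section 4 applies it to repositioning and proves the lower bounds. Section 5 comments on the use of the formulation.

## 2 Related Literature

The model of Erera et al. (2009) combines adjustable robustness (Ben-Tal et al., 2004) with the uncertainty budget of Bertsimas and Sim (2003). The closest related study is Atamtürk and Zhang (2007), which gives an exponential family of cut inequalities for two-stage robust network flows. It proves that separation is NP-hard on bipartite graphs, and tractable when the second-stage network is totally ordered or an arborescence. A time-space network with pooling is generally neither. Simchi-Levi et al. (2019) develop constraint generation methods for two-stage robust flows.

Formulations based on treewidth, such as that of Kolman and Koutecký (2015), raise the domain size to a power that grows with the treewidth. Here the domain is the set of periods, and the treewidth of the depot graph can be $n-1$. The relevant node sets are also the ideals of a partial order of width $n$. Eppstein (2015) studies parametric optimization over such ideals, with a bound whose exponent again grows with the width.

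Two other lines of work do separate the dimension from the domain size. Chan (2013) integrates over regions defined by monotone two-variable constraints in fixed dimension. Balabán and Hliněný (2021) show that partial orders of width $n$ have twin-width $O(n)$, and that this is tight. Combined with the dynamic programs of Bonnet et al. (2020), their result suggests a factor $n^{O(n)}$ for our problem. We know of no such application, and of no earlier single-exponential bound of the kind proved here.

Several of our tools are borrowed. The circuits of Section 3 are a multivalued form of the decomposable circuits of Darwiche (2001). The description of a sublattice by two-variable constraints is due to Topkis (1976). The counting argument in Proposition 3 is modeled on the decomposition lemma for matching markets of Demange and Gale (1985) and on the use of degree vectors in Postnikov (2009). Repeated removal of a large independent set follows Kirkpatrick (1983), and our treatment of intervals is the two-step scheme of Alon and Schieber (1987). The passage from a dynamic program to a linear system is that of Martin et al. (1990). The lower bounds use a midpoint argument in the style of Kaibel and Weltge (2015) and the factorization theorem of Yannakakis (1991).

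## 3 A Circuit Framework for Lattices of Integer Vectors

We begin with a result that does not refer to flows. Fix $\rho\ge2$ and let $T=\{0,\dots,\rho\}$. For a finite index set $E$, a *lattice* is a nonempty set $K\subseteq T^E$ closed under componentwise minimum $\wedge$ and maximum $\vee$. Coordinate projections of lattices are lattices. A function $h:K\to T$ is a *homomorphism* if it preserves both operations.

**Definition 1 (Circuit)** *A circuit is an acyclic network of gates. Each gate $g$ has a nonempty coordinate set $E_g$ and represents a nonempty set $C_g\subseteq T^{E_g}$. There are three kinds of gate.*

1. *A leaf has one coordinate and represents one value.*
2. *A union gate has two inputs with the same coordinates and represents their union.*
3. *A product gate has two inputs with disjoint coordinates and represents their Cartesian product.*

*The circuit represents the set at a designated output gate.*

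A gate may be an input of many others. We discard gates that do not lead to the output.

We first show that a new coordinate can be added to a circuit at constant-factor cost, provided that its lower and upper bounds have a special form. We then show that any lattice is a union of few pieces in which a third of the coordinates have such bounds.

### 3.1 Adding One Coordinate

**Definition 2 (Threaded Function)** *Let $C\subseteq T^E$. A function $h:C\to T$ is threaded if every level $\sigma\in T$ has a test $(j,t)$, with $j\in E$ and $0\le t\le\rho+1$, such that*
$$h(p)\ge\sigma\iff p_j\ge t\qquad\forall\,p\in C.$$

Different levels may read different coordinates.

**Proposition 1** *Every homomorphism on a lattice is threaded.*

**Proof:** Fix $\sigma$. If $h\ge\sigma$ holds everywhere or nowhere, take $t=0$ or $t=\rho+1$. Otherwise there is a least member $p$ with $h(p)\ge\sigma$ and a greatest member $q$ with $h(q)<\sigma$. Since $h$ is nondecreasing, $p\not\le q$, so $p_j>q_j$ for some $j$. Then $(j,p_j)$ is a test for $\sigma$. □

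**Proposition 2** *Let $C\subseteq T^E$ be represented by a circuit with $S$ gates. Let $J\subseteq T$, and let $\ell,u:C\to J$ be threaded, with $\ell\le u$. Then*
$$\{(p,t): p\in C,\ t\in J,\ \ell(p)\le t\le u(p)\}$$
*is represented by a circuit with at most $22S+O(\rho\log\rho)$ gates.*

**Proof:** *Intervals.* All intervals in this proof are intervals of $J$ in the new coordinate. Create a leaf for each element of $J$, and halve $J$ recursively. At each split, build all suffixes of the left half and all prefixes of the right half, using one union for each. This takes $O(\rho\log\rho)$ gates. Any interval can now be obtained with at most one further union.

*Live functions.* Call $r\in T^{E\setminus E_g}$ a *completion* of $g$ if $C_g\times\{r\}\subseteq C$. Every gate has one, by induction from the output. Indeed, a completion of a union completes both inputs. A completion of a product, together with any member of one input, completes the other input.

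Let $h\in\{\ell,u\}$ and fix its tests. A level is *live* at $g$ if its test reads a coordinate in $E_g$ and takes both truth values on $C_g$. For any completion $r$, the live levels are exactly those with
$$\min_{q\in C_g}h(q,r)<\sigma\le\max_{q\in C_g}h(q,r).\tag{1}$$
We say that $h$ is live at $g$ if some level is. In that case the minimum $h_g^-$ and maximum $h_g^+$ in (1) do not depend on $r$. Neither does $h(q,r)$, which equals $h_g^-$ plus the number of live tests passed by $q$. We denote this value by $h_g(q)$. If $h$ is not live at $g$, then $h(\cdot,r)$ is constant on $C_g$ for each completion $r$.

We need two facts.

(a) Suppose $h$ is live at a union gate $g$ with input $g'$. The restriction of $h_g$ to $C_{g'}$ is $h_{g'}$ if $h$ is live at $g'$, and is constant otherwise. This holds because a completion of $g$ also completes $g'$.

(b) Suppose $h$ is live at a product gate $g$. Then it is live at exactly one input. The live levels of $g$ are those of its two inputs. If levels $\sigma<\sigma'$ were live at different inputs, some member of the product would fail the test for $\sigma$ and pass the test for $\sigma'$, which is impossible. Hence, if $g_1$ is the live input, $h_g(q_1,q_2)=h_{g_1}(q_1)$ and $h_g^\pm=h_{g_1}^\pm$.

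*The new gates.* For functions $\lambda\le\mu$ from $C_g$ to $J$, write
$$C_g[\lambda,\mu]=\{(q,t):q\in C_g,\ t\in[\lambda(q),\mu(q)]\}.$$
We build up to three *basic* sets for each gate $g$:

- $C_g[\ell_g,\ell_g^+]$, if $\ell$ is live;
- $C_g[u_g^-,u_g]$, if $u$ is live;
- $C_g[\ell_g,u_g]$, if both are live.

More generally, call $C_g[\lambda,\mu]$ *admissible* if $\lambda$ is $\ell_g$ or a constant, $\mu$ is $u_g$ or a constant, and $\lambda\le\mu$. Given the basic sets of $g$, any admissible set costs at most three more gates, because for constants $\alpha,\beta$,
$$\begin{aligned}
C_g[\ell_g,\beta]&=C_g[\ell_g,\ell_g^+]\cup\big(C_g\times[\ell_g^+,\beta]\big),\\
C_g[\alpha,u_g]&=C_g[u_g^-,u_g]\cup\big(C_g\times[\alpha,u_g^-]\big),\\
C_g[\alpha,\beta]&=C_g\times[\alpha,\beta].
\end{aligned}$$

We proceed from the leaves, where nothing is live. At a union gate, (a) shows that each basic set is the union of two admissible sets of the inputs. The three basic sets therefore cost at most 21 gates.

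At a product gate, (b) shows that each basic set is a basic set of one input times the set of the other input, with one exception. The exception is $C_g[\ell_g,u_g]$ when $\ell$ is live at one input $g_1$ and $u$ at the other input $g_2$. Then $\ell_{g_1}(q_1)\le u_{g_2}(q_2)$ for all $q_1,q_2$. Thus $c=\ell_{g_1}^+$ lies between the two functions, and
$$C_g[\ell_g,u_g]=\big(C_{g_1}[\ell_{g_1},c]\times C_{g_2}\big)\cup\big(C_{g_1}\times C_{g_2}[c,u_{g_2}]\big).$$
Again fewer than 21 gates suffice.

The required set is an admissible set of the output gate. Including the $S$ original gates gives the bound. □

### 3.2 Removing a Third of the Coordinates

In a general lattice, the lower bound on a coordinate is a maximum of several terms and need not be threaded. One could split the lattice according to which term attains each maximum, but $n$ maxima of $n$ terms give $n^n$ cases. The next result shows that it is enough to record *how many* maxima each coordinate attains.

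**Proposition 3** *Let $K\subseteq T^Y$ be a lattice. For $i$ in a finite set $X$, let*
$$h_i(p)=\max_{j\in Y}f_{ij}(p_j),$$
*where the $f_{ij}$ are nondecreasing and take values in $T$. Then $K$ can be partitioned into at most $2^{|X|+|Y|}$ lattices, on each of which every $h_i$ is a homomorphism. The same holds if all maxima are replaced by minima.*

**Proof:** Order $Y$, and say that $j$ *wins* $i$ at $p$ if $j$ is the first index attaining $h_i(p)$. Let $W_j(p)$ be the set of indices won by $j$. These sets partition $X$. Lowering the other coordinates cannot make $j$ lose, so
$$q\le p,\quad q_j=p_j\quad\Longrightarrow\quad W_j(p)\subseteq W_j(q).\tag{2}$$
Classify the members of $K$ by the vector $(|W_j(p)|)_{j\in Y}$. There are at most $\binom{|X|+|Y|-1}{|X|}\le2^{|X|+|Y|}$ classes.

Let $p,p'$ belong to the class with counts $(m_j)$, and let $q=p\wedge p'$. For each $j$, the vector $q$ agrees with $p$ or $p'$ in coordinate $j$. By (2), $W_j(q)$ contains the corresponding set $W_j(p)$ or $W_j(p')$, which has $m_j$ elements. Since $\sum_j|W_j(q)|=|X|=\sum_jm_j$, all these inclusions are equalities. In particular, $q$ belongs to the class.

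Now let $j$ win $i$ at $q$, and suppose without loss of generality that $q_j=p_j$. Then $j$ also wins $i$ at $p$, so $h_i(q)=h_i(p)$. By monotonicity, $h_i(q)=\min\{h_i(p),h_i(p')\}$.

For $r=p\vee p'$, (2) gives $|W_j(r)|\le m_j$ for all $j$, and the same count puts $r$ in the class. The identity $h_i(r)=\max\{h_i(p),h_i(p')\}$ is immediate from the form of $h_i$. Reversing the order of $T$ proves the statement for minima. □

For a lattice $K\subseteq T^E$, let $T_i$ denote the set of values taken by coordinate $i$.

**Proposition 4** *A lattice $K\subseteq T^E$ with $n=|E|\ge2$ is a union of at most $2^{4n}$ sets of the form*
$$\{(p,q):p\in K',\ \ q_i\in T_i\text{ and }\ell_i(p)\le q_i\le u_i(p)\ \ \forall\,i\in X\}.\tag{3}$$
*Here $X\subset E$ has $\lceil n/3\rceil$ elements, $K'\subseteq T^{E\setminus X}$ is a lattice, and $\ell_i\le u_i$ are homomorphisms from $K'$ to $T_i$.*

**Proof:** For $i\ne j$ and $t\in T_j$, define the nondecreasing functions
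$$f_{ij}(t)=\min\{r_i:r\in K,\ r_j\ge t\},\qquad \psi_{ij}(t)=\max\{t'\in T_i:f_{ji}(t')\le t\}.$$
The second set is nonempty because $f_{ji}(\min T_i)=\min T_j$. For $r\in\prod_iT_i$,
$$r\in K\iff r_i\ge f_{ij}(r_j)\quad\forall\,i\ne j.\tag{4}$$
Necessity is clear. For sufficiency, let $r^j$ be the least member of $K$ whose $j$th coordinate is at least $r_j$. That coordinate equals $r_j$, since $r_j\in T_j$. The other coordinates are $f_{ij}(r_j)\le r_i$. Hence $r=\bigvee_jr^j\in K$.

Fix $X$ with $|X|=\lceil n/3\rceil$. Let $Y=E\setminus X$, and let $K_Y$ be the projection of $K$ onto $Y$. For $p\in K_Y$ and $i\in X$, put
$$\ell_i(p)=\max_{j\in Y}f_{ij}(p_j),\qquad z(p)=\big(p,(\ell_i(p))_{i\in X}\big),\qquad u_i(p)=\min_{j\in E\setminus\{i\}}\psi_{ij}(z_j(p)).$$
Let $K^X$ be the set (3) formed with these functions and with $K_Y$ in place of $K'$. For $r_i\in T_i$,
$$r_i\le u_i(p)\iff f_{ji}(r_i)\le z_j(p)\quad\forall\,j\ne i.\tag{5}$$

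*Each $K^X$ is contained in $K$.* Let $r=(p,q)\in K^X$, so that $r\ge z(p)$. We check that $r_j\ge f_{ji}(r_i)$ for all $j\ne i$. If $i\in X$, this follows from (5). If $i\in Y$ and $j\in X$, it follows from $r_j\ge\ell_j(p)$. If $i,j\in Y$, it follows from $p\in K_Y$.

*The sets $K^X$ cover $K$.* Let $r\in K$. For each $j$, choose an index $e(j)\ne j$ that maximizes $f_{ji}(r_i)$ over $i\ne j$. In the graph with edges $\{j,e(j)\}$, no subgraph has more edges than vertices. Every subgraph therefore has a vertex of degree at most two, and the graph is 3-colorable. Choose an independent set $X$ of size $\lceil n/3\rceil$, and let $p$ be the restriction of $r$ to $Y$.

For $j\in X$ we have $e(j)\in Y$, so $z_j(p)=\max_{i\ne j}f_{ji}(r_i)$. For $j\in Y$ we have $z_j(p)=r_j\ge\max_{i\ne j}f_{ji}(r_i)$. By (4) and (5), $\ell_i(p)\le r_i\le u_i(p)$ for all $i\in X$. Thus $r\in K^X$.

*Splitting $K^X$.* Proposition 3 partitions $K_Y$ into at most $2^n$ lattices on which all $\ell_i$ are homomorphisms. The map $z$ is an isomorphism from each part onto a lattice in $T^E$. Apply the version for minima to that lattice and the functions $u_i$, using the constant $\max T_i$ for the missing term $j=i$. This splits each part into at most $2^{2n}$ lattices on which the $u_i$ are homomorphisms too.

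Finally, retain only those $p$ with $\ell_i(p)\le u_i(p)$ for all $i\in X$. This loses no point of $K^X$ and leaves each part empty or a lattice. There are at most $2^n$ choices of $X$, and hence at most $2^{4n}$ pieces. □

A *generating list* for a lattice is a list of members such that every member is the join of a nonempty sublist. As in the proof of (4), the least members satisfying $p_j\ge t$, over all $(j,t)$ for which they exist, form such a list. Its length is at most $n(\rho+1)$.

**Theorem 1** *Every lattice $K\subseteq\{0,\dots,\rho\}^n$ is represented by a circuit with $2^{O(n)}\rho\log\rho$ gates. Given a generating list of length at most $n(\rho+1)$, the circuit can be constructed in time $2^{O(n)}\rho^{O(1)}$. All implied constants are absolute.*

**Proof:** Let $S(n)$ be the largest number of gates required for $n$ coordinates. Clearly $S(1)\le2\rho+1$. For $n\ge2$, apply Proposition 4. For each piece, build a circuit for $K'$ recursively, and add the coordinates in $X$ one at a time using Proposition 2. The bounds $\ell_i,u_i$ are threaded on $K'$ by Proposition 1. They remain threaded, with the same tests, when other coordinates are added. Taking the union of the pieces gives
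$$S(n)\le2^{4n}\,22^n\big(S(\lfloor2n/3\rfloor)+O(\rho\log\rho)\big).$$
The dimensions along the recursion sum to at most $3n$, so $S(n)=2^{O(n)}\rho\log\rho$.

For the construction, store each lattice by a generating list. The least member with $p_j\ge t$ is the meet of the listed members with that property. Joining such members over $j$ gives the least member above any given vector, or shows that none exists. Lists for projections and for graphs of homomorphisms are obtained by mapping the list.

Every other lattice that we use is cut out of a stored lattice by extra conditions. At a member $p$ that violates them, we can name a coordinate that is strictly larger in every solution above $p$:

- For a class of maxima in Proposition 3, take $j$ with $|W_j(p)|<m_j$. This is justified by (2).
- For a class of minima, take $j$ with $|W_j(p)|>m_j$. This is justified by (2) with the order reversed.
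- For a violated condition $\ell_i\le u_i$, append $\ell_i$ and $u_i$ as coordinates and take $u_i$.

We alternately increase that coordinate by one and move to the least stored member above the result. Within $O(n\rho)$ rounds this finds the least solution above the starting vector, or shows that none exists. All generating lists are therefore computable in polynomial time.

A test for a homomorphism is correct as soon as it is correct on a generating list, so tests can be found by enumeration. In Proposition 2, the live levels can be read from the coordinatewise minima and maxima of $C_g$, and the constants in (a) from any one member. These data are computed from the leaves upward. The work per piece, apart from the recursive call, is thus $2^{O(n)}\rho^{O(1)}$, and the time bound follows. □

The ideals of a partial order of width $w$ form such a lattice, with one coordinate for each chain of a partition into $w$ chains. Theorem 1 therefore applies to them with $n=w$.

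## 4 Robust Empty Repositioning

### 4.1 The Model and Its Cut Conditions

We use the model of Erera et al. (2009). Let $D$ be a set of $n$ depots. The network has a node $v_t^d$ for each $d\in D$ and $t\in T$, and a sink, also written $v_{\rho+1}^d$. Inventory arcs join $v_t^d$ to $v_{t+1}^d$. An arbitrary set $R$ of repositioning arcs joins different depots forward in time. Arcs have no capacities. Given integer net supplies $b$ and the node-arc incidence matrix $A$, a *nominal plan* is an integer vector $x\ge0$ with $Ax=b$.

Each depot node has an integer deviation bound $\hat b(v)\ge0$, which is zero at time $0$. For an integer budget $k$, the set $\varphi_k$ consists of the integer vectors $\delta$ with
$$\delta(v)=\hat b(v)\zeta(v),\qquad|\zeta(v)|\le1,\qquad\sum_v|\zeta(v)|\le k,$$
balanced at the sink. We may assume $0\le k\le n\rho$.

Let $R'\subseteq R$ be the set of *reactive* arcs, none of which departs at time $0$. A nominal plan is *robust* if for every $\delta\in\varphi_k$ there is an integer vector $w$ with
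$$Aw=\delta,\qquad x+w\ge0,\qquad w\ge0\text{ on }R',\qquad w=0\text{ on }R\setminus R'.$$
In the inventory-pooling problem **TRP2**, every repositioning arc departing after time $0$ is reactive. In the restricted problem **TRP3**, the depots are divided into providers and recipients, and such an arc is reactive only if it leads from a provider to a recipient.

Write $y_d(t)=x(v_t^d,v_{t+1}^d)$ for $1\le t\le\rho$, and set $y_d(0)=0$. Call $\tau\in T^D$ *closed* if
$$\tau_j\ge t'\ \Longrightarrow\ \tau_i\ge t\qquad\forall\,(v_t^i,v_{t'}^j)\in R'.$$
The closed vectors form a lattice $L$. Let $U(\tau)=\{v_t^d:1\le t\le\tau_d\}$. The *vulnerability* $\vartheta(\tau,k)$ is the sum of the $k$ largest values of $\hat b$ on $U(\tau)$, or of all of them if there are fewer than $k$.

The following is Theorem 2 of Erera et al. (2009), written for general $R'$ and without the time-$0$ nodes and the sink. We recall the argument.

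**Proposition 5 (Erera, Morales and Savelsbergh)** *A nominal plan is robust if and only if*
$$\sum_{d\in D}y_d(\tau_d)\ge\vartheta(\tau,k)\qquad\forall\,\tau\in L.\tag{6}$$

**Proof:** Fix $\delta$. Balance at time $0$ forces $w=0$ on the first inventory arcs. Use $x+w$ as the flow on the other inventory arcs, and $w$ as the flow on $R'$. Recoveries then correspond to nonnegative integer flows with supply $y_d(t)-y_d(t-1)+\delta(v_t^d)$ at each $v_t^d$, $t\ge1$, balanced at the sink.

By Gale (1957), such a flow exists exactly when every node set with no entering arc has nonnegative supply. Apart from the whole network, these are the sets $U(\tau)$ with $\tau\in L$. The supply of $U(\tau)$ is $\sum_dy_d(\tau_d)+\sum_{v\in U(\tau)}\delta(v)$, and the minimum of the last sum over $\varphi_k$ is $-\vartheta(\tau,k)$. □

The *cut polyhedron* $P$ is the set of real $x\ge0$ satisfying $Ax=b$ and (6). Its integer points are the robust plans.

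### 4.2 A Single-Exponential Formulation

Let $\vartheta_d(t,\kappa)$ be the sum of the $\min\{\kappa,t\}$ largest values among $\hat b(v_1^d),\dots,\hat b(v_t^d)$. Distributing the budget among the depots gives
$$\vartheta(\tau,k)=\max\Big\{\sum_d\vartheta_d(\tau_d,\kappa_d):\kappa_d\in\mathbb Z_+,\ \sum_d\kappa_d=k\Big\}.\tag{7}$$

Take the circuit for $L$ provided by Theorem 1, with output $g^*$. Introduce a free continuous variable $\pi(g,\kappa)$ for every gate $g$ and every $\kappa\in\{0,\dots,k\}$, and consider the system
$$\begin{aligned}
\pi(g,\kappa)&\le y_d(t)-\vartheta_d(t,\kappa)&&g\text{ a leaf with coordinate }d\text{ and value }t,&&(8)\\
\pi(g,\kappa)&\le\pi(g',\kappa)&&g\text{ a union with input }g',&&(9)\\
\pi(g,\kappa+\kappa')&\le\pi(g_1,\kappa)+\pi(g_2,\kappa')&&g\text{ the product of }g_1,g_2,\ \ \kappa+\kappa'\le k,&&(10)\\
\pi(g^*,k)&\ge0.&&&&(11)
\end{aligned}$$
Each inequality has at most three nonzero coefficients, all equal to $\pm1$. We can now state the main result.

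**Theorem 2** *For every network as in Section 4.1 and every reactive arc set $R'$, a real vector $x$ satisfies (6) if and only if some $\pi$ satisfies (8)–(11). In particular, a nominal plan is robust if and only if this system is solvable. The system has*
$$2^{O(n)}(k+1)^2\rho\log\rho$$
*inequalities and variables. It can be constructed in time $2^{O(n)}$ times a polynomial in the input size. Within the same time, a given rational $x$ can be tested against (6), and a violated inequality found if one exists.*

**Proof:** Define
$$\pi^*(g,\kappa)=\min\Big\{\sum_{d\in E_g}\big(y_d(\tau_d)-\vartheta_d(\tau_d,\kappa_d)\big):\tau\in C_g,\ \kappa_d\in\mathbb Z_+,\ \sum_{d\in E_g}\kappa_d=\kappa\Big\}.$$
At a leaf, this is the right-hand side of (8). At a union, it is the smaller of the two input values. At a product, the coordinate sets are disjoint, so it is the minimum of $\pi^*(g_1,\kappa_1)+\pi^*(g_2,\kappa_2)$ over $\kappa_1+\kappa_2=\kappa$.

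Thus $\pi^*$ satisfies (8)–(10). By induction from the leaves, every solution of (8)–(10) satisfies $\pi\le\pi^*$. The full system is therefore solvable exactly when $\pi^*(g^*,k)\ge0$. Since $C_{g^*}=L$, (7) gives
$$\pi^*(g^*,k)=\min_{\tau\in L}\Big(\sum_dy_d(\tau_d)-\vartheta(\tau,k)\Big),$$
which proves the equivalence.

Each gate contributes $O((k+1)^2)$ inequalities. The least closed vector with $\tau_d\ge t$ is found by a backward search from $v_t^d$, and these vectors form a generating list for $L$. Theorem 1 now gives the size and the construction time. Evaluating $\pi^*$ tests $x$, and tracing back the minimizers produces a most violated inequality. □

With unit costs $c$, both **TRP2** and **TRP3** can therefore be written as
$$\min\ \{c^Tx:\ Ax=b,\ \ \text{(8)–(11)},\ \ x\ge0\text{ integer}\}.$$
No integer variables have been added, and the linear relaxation projects exactly onto $P$.

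### 4.3 Limits on Smaller Formulations

In the instances below we prescribe the inventories directly, using the following device. Given some ordinary depots and an integer $B$, set $b(v_t^d)=-B$ at each of their nodes with $t\ge1$. Add a *warehouse* depot with $\hat b=0$, initial supply $2Bn\rho$, and an arc from its time-$0$ node to each of these nodes. All other depot supplies are zero.

Any inventories $0\le y_d(t)\le B$ at the ordinary depots are realized by sending $B+y_d(t)-y_d(t-1)$ units from the warehouse to $v_t^d$. The remaining stock stays at the warehouse, and the other repositioning arcs are unused. This flow is an affine function of $y$, and it is integer when $y$ is. The warehouse arcs are not reactive. The warehouse only adds a nonnegative term to the left side of (6), so we may take its cutoff to be $0$.

All other repositioning arcs will lead from a provider at time $1$ to a recipient at time $2$. Each instance is thus an instance of both **TRP2** and **TRP3**.

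**Proposition 6** *For all $n\ge3$ and $\rho\ge2$, there is an instance in which any system of linear inequalities in $x$ alone that accepts exactly the robust plans among the nominal plans has at least $(\rho-1)^{n-2}$ inequalities.*

**Proof:** Take the warehouse, one provider, and $m=n-2$ recipients, each with an arc from the provider. Set $\hat b=2$ at recipient nodes with $t\ge2$, and $\hat b=0$ elsewhere. Let $k=m(\rho-1)$ and $B=2m\rho$.

For $\sigma\in\{2,\dots,\rho\}^m$, define a plan $x^\sigma$ as follows. At each time $t\ge1$ the provider holds $2m-1$ units. Recipient $d$ holds $2(t-1)$ units, except that it holds two fewer at time $\sigma_d$. The inequality (6) with recipient cutoffs $\sigma$ fails by one unit, so $x^\sigma$ is not robust.

For $\sigma\ne\sigma'$, the midpoint of $x^\sigma$ and $x^{\sigma'}$ is integer. In it, each recipient is always within two units of its own vulnerability, and some recipient is always within one. A shortfall requires a cutoff of at least $2$, which brings the provider's $2m-1$ units into (6). The midpoint is therefore robust. Hence no inequality of the system can exclude two of the plans $x^\sigma$. □

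We next allow auxiliary variables. An *extended formulation* of a polyhedron is a linear system, with additional continuous variables, that projects onto it. Its size is its number of inequalities. Let $\mathrm{STAB}(H)$ be the convex hull of the incidence vectors of the stable sets of a graph $H$. We use three known results.

1. The minimum size of an extended formulation of a polytope of positive dimension equals the nonnegative rank of its facet-vertex slack matrix (Yannakakis, 1991).

2. There are $c>0$ and $\Delta$ such that, for all large $N$, some $N$-vertex graph $H$ of maximum degree at most $\Delta$ has no extended formulation of $\mathrm{STAB}(H)$ of size below $2^{cN}$ (Pelleriti and Pokutta, 2026, Main Theorem 4).

3. Under the Exponential Time Hypothesis (ETH), there are $c>0$ and $\Delta$ such that the stability number of $N$-vertex graphs with at most $\Delta N$ edges cannot be computed in time $O(2^{cN})$ (Impagliazzo et al., 2001).

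To use them, we must encode a graph with $O(N)$ depots and a horizon that is only a small power of $2^N$.

**Proposition 7** *Let $H=(V,F)$ have $N$ vertices and at least one edge, and let $q\ge2$ divide $N$. There is an instance with*
$$n=O(qN+|F|),\qquad k<\rho\le(2q+1)^{N/q}(2qN+1)(3|F|+1),$$
*together with a real flow $x^{\alpha,\beta}$ for each $(\alpha,\beta)\in\mathbb R^V\times\mathbb R$ satisfying $\|\alpha\|_1+|\beta|\le2N$, such that:*

*(a) $x^{\alpha,\beta}\in P$ if and only if $\alpha^Tz\le\beta$ is valid for $\mathrm{STAB}(H)$;*

*(b) for each stable set vector $z$, there is an inequality of (6) whose slack at every $x^{\alpha,\beta}$ is $\beta-\alpha^Tz$.*

*The flow is integer when $(\alpha,\beta)$ is.*

**Proof:** Partition $V$ into groups of $q$ vertices. A *literal* is a pair $(v,e)$ with $v\in V$ and $e\in\{0,1\}$. The providers are a hub and one depot per literal. Each recipient is labeled by one or two literals, and has arcs from those literals and from the hub. The recipients form classes, each with a *target*:

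- For each group, there is a class with one recipient for each of its $2q$ literals. Its target is $q$.
- One class has a recipient for each pair of literals on distinct vertices of a common group. Its target is $(N/q)\binom q2$.
- One class has three recipients for each edge $\{v,v'\}$, labeled $\{(v,e),(v',e')\}$ with $e+e'\le1$. Its target is $|F|$.

Order the classes, and let $n_1,n_2,\dots$ be their sizes. A recipient $d$ in class $i$ has weight $\omega_d=\prod_{j<i}(n_j+1)$. Let $\rho=\prod_j(n_j+1)$, and let $k$ be the sum over the classes of weight times target. Then $\omega_d\le k<\rho$. By uniqueness of mixed-radix expansions, a set of recipients has weight $k$ exactly when it meets every class in its target number.

Put $M=2N(N+1)$ and $B=2Mk$. Set $\hat b(v_t^d)=2M$ for recipients $d$ and $2\le t\le\omega_d+1$, and $\hat b=0$ elsewhere. Define $x^{\alpha,\beta}$ by the following inventories for $t\ge1$, all of which lie in $[0,B]$:
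$$y_{\rm hub}(t)=Mk-2N^2+\beta,\qquad y_{(v,e)}(t)=2N-e\alpha_v,\qquad y_d(t)=\begin{cases}B&t<\rho,\\M\omega_d&t=\rho.\end{cases}$$

Let $\tau$ be closed. If some recipient has $0<\tau_d<\rho$, then (6) holds because $\vartheta(\tau,k)\le B$. It also holds if all recipients have cutoff $0$. Otherwise, let $Q\ne\emptyset$ be the set of recipients with cutoff $\rho$, and let $\omega$ be its weight. Let $\Lambda$ be the set of literals with positive cutoff, and let $z_v\in\{0,1\}$ indicate whether $(v,1)\in\Lambda$. By closedness, the hub has positive cutoff and $\Lambda$ contains the labels of $Q$. Since $\vartheta(\tau,k)=2M\min\{\omega,k\}$, the slack of (6) is
$$M|\omega-k|+2N(|\Lambda|-N)+\beta-\alpha^Tz.\tag{12}$$

We have $|\beta-\alpha^Tz|\le2N$, so (12) is nonnegative if $\omega\ne k$. If $\omega=k$, the group targets give $|\Lambda|\ge N$, and (12) is nonnegative unless $|\Lambda|=N$.

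In this remaining case, $\Lambda$ has exactly $q$ literals in each group. Each group can contribute at most $\binom q2$ pair recipients to $Q$. The pair target forces equality, so the $q$ literals lie on distinct vertices. Hence $\Lambda=\{(v,z_v):v\in V\}$. Each edge now contributes at most one recipient to $Q$, and the edge target forces exactly one. Thus $z$ is a stable set vector, and (12) equals $\beta-\alpha^Tz$.

Conversely, let $z$ be a stable set vector. Give cutoff $\rho$ to the hub, to the literals $(v,z_v)$, and to all recipients whose labels consist of these literals. Give cutoff $0$ to the other depots. This vector is closed and meets every target, so its slack is $\beta-\alpha^Tz$. Both (a) and (b) follow. □

**Theorem 3** *The following hold for both **TRP2** and **TRP3**, even when $k\le\rho$.*

*(i) For every $a>0$, there are $\varepsilon>0$ and instances with arbitrarily large $n$ for which every extended formulation of $P$ has size at least $2^{\varepsilon n}\rho^a$.*

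*(ii) Assume ETH. For every $a>0$, there is $\varepsilon>0$ such that robustness of a nominal plan cannot be decided in time $O(2^{\varepsilon n}I^a)$, where $I$ is the input size.*

**Proof:** (i) Take $c$ and the graphs $H$ from result 2. Fix $q\ge2$ with $(a+1)\log_2(2q+1)/q\le c/3$, let $N$ be a large multiple of $q$, and apply Proposition 7. Then $n=\Theta(N)$ and $\rho^a\le2^{cN/3}N^{O(1)}$.

Suppose $P$ has an extended formulation of size $m$. By the affine form of Farkas' lemma, the slack of each inequality of (6) is a nonnegative combination of the $m$ slacks of that formulation and the constant $1$. Scale each facet inequality $\alpha^Tz\le\beta$ of $\mathrm{STAB}(H)$ so that $\|\alpha\|_1+|\beta|\le2N$. By Proposition 7(a), $x^{\alpha,\beta}$ lifts to a solution of the formulation.

Evaluate the inequalities of Proposition 7(b) at these lifts. This gives a nonnegative factorization of the slack matrix of $\mathrm{STAB}(H)$ with inner dimension $m+1$. By results 1 and 2, $m+1\ge2^{cN}$. Hence $m\ge2^{cN/2}\rho^a$ for large $N$, which proves (i).

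(ii) Take $c$ and $\Delta$ from result 3, and choose $q$ as above. Given a graph with between $1$ and $\Delta N$ edges, add fewer than $q$ isolated vertices so that $q$ divides $N$. Apply Proposition 7 with $\alpha=\mathbf 1$ and $\beta\in\{0,\dots,N\}$. The resulting nominal plan is robust exactly when the stability number is at most $\beta$.

The instance has $n=O(N)$, and its size and construction time are $\rho N^{O(1)}$. For $\varepsilon$ small enough that $\varepsilon n\le cN/3$, the assumed algorithm would compute the stability number in time $2^{2cN/3}N^{O(1)}$. This contradicts result 3. □

Result 2 is a recent preprint. If one uses instead the bound $2^{\Omega(N/\log N)}$ of Göös et al. (2018) for bounded-degree graphs, the same proof with $q=\lceil\log^2N\rceil$ gives $2^{\Omega(n/\log^3n)}\rho^a$ in (i).

### 4.4 Other Uncertainty Sets

The proof of Theorem 2 uses the vulnerability only through (7). It therefore covers two further sets considered by Erera et al. (2009).

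1. *A separate budget $k$ for each depot.* The vulnerability is $\sum_d\vartheta_d(\tau_d,k)$. The index $\kappa$ can be dropped, and the size becomes $2^{O(n)}\rho\log\rho$.

2. *An integer budget $k$ on total absolute deviation.* Equation (7) holds with $\vartheta_d(t,\kappa)=\min\{\kappa,\sum_{t'\le t}\hat b(v_{t'}^d)\}$. The size bound is unchanged. Here $k$ counts containers, so the size and running time are only pseudopolynomial in $k$.

Telescoping budgets require one counter for each distinct budget level, and we do not claim the bound of Theorem 2 for them.

## 5 Using the Formulation

Reactive moves are often confined to geographic regions. As Erera et al. (2009) observe, the cut conditions then decompose: a closed vector stays closed when its entries outside one region are set to $0$, and vulnerability is subadditive. Theorem 2 can thus be applied to each region separately. If no region has more than $r$ depots, the total size is
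$$n\,2^{O(r)}(k+1)^2\rho\log\rho.$$
This is polynomial whenever $r=O(\log(n\rho))$. In that range, testing a plan and optimizing over the linear relaxation both take polynomial time, whatever the schedule within each region.

The circuit depends only on the time-space network and its reactive arcs. It can be reused when forecasts, costs, deviation bounds or the budget change.

We have not optimized the constant in the exponent, which is large, and we report no computational experiments. For regions of two or three depots with short travel times, listing the cut inequalities remains the simpler choice.

## References

N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University, 1987.

A. Atamtürk and M. Zhang. Two-stage robust network flow and design under demand uncertainty. *Operations Research*, 55:662–673, 2007.

J. Balabán and P. Hliněný. Twin-width is linear in the poset width. arXiv:2106.15337, 2021.

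A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99:351–376, 2004.

D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

É. Bonnet, C. Geniet, E.J. Kim, S. Thomassé, and R. Watrigant. Twin-width III: Max independent set, min dominating set, and coloring. arXiv:2007.14161, 2020.

T.M. Chan. Klee's measure problem made easy. In *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, pages 410–419, 2013.

A. Darwiche. Decomposable negation normal form. *Journal of the ACM*, 48:608–647, 2001.

G. Demange and D. Gale. The strategy structure of two-sided matching markets. *Econometrica*, 53:873–888, 1985.

D. Eppstein. The parametric closure problem. arXiv:1504.04073, 2015.

A.L. Erera, J.C. Morales, and M. Savelsbergh. Robust optimization for empty repositioning problems. *Operations Research*, 57:468–483, 2009. Theorem numbers refer to the manuscript of September 28, 2007.

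D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7:1073–1082, 1957.

M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269, 2018.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.

D. Kirkpatrick. Optimal search in planar subdivisions. *SIAM Journal on Computing*, 12:28–35, 1983.

P. Kolman and M. Koutecký. Extended formulation for CSP that is compact for instances of bounded treewidth. *Electronic Journal of Combinatorics*, 22(4):P4.30, 2015.

R.K. Martin, R.L. Rardin, and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

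N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009:1026–1106, 2009.

D. Simchi-Levi, H. Wang, and Y. Wei. Constraint generation for two-stage robust network flow problems. *INFORMS Journal on Optimization*, 1:49–70, 2019.

D.M. Topkis. The structure of sublattices of the product of $n$ lattices. *Pacific Journal of Mathematics*, 65:525–532, 1976.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
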